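\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bEn}{\vec{\mathcal{E}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\re}{\mathbf{Re}\,}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf A Nevanlinna--Pick criterion for the quantum jump rates
realizable by weak feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

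\begin{abstract}
The simplified filter of~\cite{LA} represents the control Hamiltonian by the
control input times a fixed rate matrix. In that model, a feedback sets the
speed of the jumps between levels but has no influence on their destination.
This paper determines which jump rates a feedback can produce in the actual
system. We consider an $N$-level system with known parameters, diffusive quantum
non-demolition (QND) measurements that distinguish all levels, and one scalar
Hamiltonian control whose amplitude tends to zero. With imperfect detectors, a
rate matrix is realizable if and only if each of its rows satisfies a Pick
condition on the Siegel half-space. With perfect detectors, every rate matrix
supported on the graph of the control Hamiltonian is realizable. In the
imperfect case, we bound branching ratios by a hyperbolic distance and, for a
connected graph, express the limiting optimal cost of stabilization as a
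semidefinite program. On a family of trees, this cost passes from exponential to
linear in the depth at an explicit detector efficiency. By contrast, with
imperfect detectors, a fixed feedback law on the simplified filter produces only
the rates of a constant control when its gain tends to zero.
\end{abstract}

\section{Introduction}

A QND measurement drives a quantum system to a randomly selected eigenstate of
the measurement operators~\cite{BP}. A feedback acting through the Hamiltonian
can make the selection deterministic~\cite{MvH}, even when the initial state and
the parameters are not known exactly~\cite{LAM}. See~\cite{Review} for a recent
survey.

Since a full quantum filter is expensive to run, much work concerns controllers
that discard the coherences. Following a numerical study by Cardona, Sarlette
and Rouchon~\cite{CSR}, Liang and Amini~\cite{LA} established stabilization with
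a filter that propagates only the populations. Liang and Dong~\cite{LD} extended
this to time-varying perturbations, and Franceschetti and Ticozzi~\cite{FT}
proposed an output-based scheme for extremal targets. In~\cite{LA,LD}, the term
$-\iu u[H_1,\rho]$ is replaced by $u\Gamma\hat q$, with a fixed matrix $\Gamma$.
The filter thus regards the scalar input $u$ as the clock of one fixed random
walk on the levels. We ask whether the system itself is subject to this
restriction: \emph{which random walks can one weak scalar feedback generate?}

For a constant control, the walk is known. Its rates were computed by Bauer,
Bernard and Tilloy~\cite{BBT}, and a complete proof of convergence was given by
Benoist et al.~\cite{BBCCNP}. These rates are symmetric and do not depend on the
detector efficiencies. Kofman and Kurizki~\cite{KK} described how an open-loop
modulation changes a decay rate through its spectrum. In closed loop, Tilloy,
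Bauer and Bernard~\cite{TBB} generated a current by adapting the measurement
strength to the occupied level, using the competition between Hamiltonian and
thermal jumps, and Minev et al.~\cite{Minev} reversed a jump in progress in an
experiment. To our knowledge, the set of rates attainable by feedback has not
been determined.

We determine this set when the measurement distinguishes all levels and the
detectors are imperfect (Theorem~\ref{thm:main}). Each transition out of a level
defines a point of the Siegel half-space in $\mathbb C^{1+m}$, where $m$ is the
number of channels. The realizable rates are, up to the coupling constants, the
real parts of the values that satisfy a Pick inequality at these points. For
example, take one Hermitian channel of efficiency $\eta<1$, no free Hamiltonian,
and a level whose eigenvalue lies midway between those of two equally coupled
neighbours. A constant control gives the two jumps the same rate. With weak
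feedback, the supremum of the ratio of the two rates is
\begin{equation}\label{eq:intro}
\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^2,
\end{equation}
which is about $34$ for $\eta=1/2$. The necessary condition applies to every
causal control of small amplitude. The controls that we construct use the
parameters of the model, but neither the initial state nor a full filter.

Two ingredients come from linear systems theory. Georgiou~\cite{G} characterized
the state covariances of linear filters, which include the classical Pick
matrices. Recovering a feedback gain from prescribed second moments is a
standard device for linear matrix inequalities~\cite{BEFB}. Here the measurement
back-action adds multiplicative noise, which replaces the half-plane by the
Siegel half-space. The main analytic task is to reduce the nonlinear master
equation to such a linear system, uniformly over all weak controls and all time
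horizons.

\smallskip
Section~\ref{sec:model} introduces the model and the Pick matrices.
Section~\ref{sec:main} states the criterion (Theorem~\ref{thm:main}), proves a
quantitative necessary condition (Theorem~\ref{thm:balance}), and constructs the
controls (Proposition~\ref{prop:pulse}). It ends with applications to branching
ratios (Corollary~\ref{cor:harnack}) and to stabilization
(Theorem~\ref{thm:cost}). Section~\ref{sec:simplified} treats the simplified
filter (Theorem~\ref{thm:simplified}), Section~\ref{sec:tree} exhibits the
efficiency threshold, and Section~\ref{sec:conc} concludes. The estimates on the
trajectories are proved in the appendices.

\smallskip
\textbf{Notations.}
We write $\iu=\sqrt{-1}$ and $[N]=\{1,\dots,N\}$. On $\mathbb C^m$, $x\cdot
y=\sum_kx_ky_k$ is bilinear and $|x|$ is the Euclidean norm. For matrices,
$\|\cdot\|$ is the Hilbert--Schmidt norm, $\succeq$ is the semidefinite order,
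and $\circ$ is the entrywise product, which preserves positive semidefiniteness
by Schur's theorem. Distributions on $[N]$ are row vectors, and $e_n$ is the
point mass at $n$. A rate matrix $Q=(q_{nj})$ has nonnegative off-diagonal
entries and zero row sums. Unless stated otherwise, the constants $c,C>0$ and
those in $O(\cdot)$ depend only on the system.

\section{Stochastic dynamical model}\label{sec:model}

The conditional state $\rho(t)$ is a density matrix on $\mathbb C^N$. With the
coupling strengths absorbed in the operators, the model of~\cite{LA} is
\begin{align}
d\rho={}&-\iu[H_0+uH_1,\rho]\,dt+\sum_{k=1}^m\Big(L_k\rho L_k^*
-\tfrac12L_k^*L_k\rho-\tfrac12\rho L_k^*L_k\Big)dt\nonumber\\
&+\sum_{k=1}^m\sqrt{\eta_k}\Big(L_k\rho+\rho L_k^*
-\Tr\big((L_k+L_k^*)\rho\big)\rho\Big)dW_k,\label{eq:sme}\\
dY_k={}&\sqrt{\eta_k}\,\Tr\big((L_k+L_k^*)\rho\big)dt+dW_k,\nonumber
\end{align}
where
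\begin{itemize}
\item $H_0=\mathrm{diag}(\omega_n)$ and $L_k=\mathrm{diag}(l_{k,n})$, with
$\omega_n\in\mathbb R$ and $l_{k,n}\in\mathbb C$. The projection on the $n$-th
basis vector, called level $n$, is $P_n$, and its population is $p_n=\rho_{nn}$;
\item $H_1=(h_{jn})$ is Hermitian. We write $j\sim n$ if $j\ne n$ and
$h_{jn}\ne0$, which defines the graph of $H_1$;
\item $\eta_k\in(0,1]$ are the efficiencies, $W$ is a standard Wiener process,
and $Y$ is the record, with filtration $(\mathcal F_t)$;
\item the control $u$ is any bounded, real, progressively measurable functional
of $Y$. Appendix~\ref{app:tools} recalls how the closed loop is defined in this
generality.
\end{itemize}
Put $a_n=(\sqrt{\eta_k}\,l_{k,n})_{k\in[m]}$, $s_n=2\re a_n$ and
$s=\sum_np_ns_n$, so that $dY=s\,dt+dW$. Define
\[
\lambda_{jn}=\iu(\omega_j-\omega_n)+\sum_k\Big(\tfrac12|l_{k,j}|^2
+\tfrac12|l_{k,n}|^2-l_{k,j}\bar l_{k,n}\Big),\qquad\sigma_{jn}=a_j-a_n,
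\]
\[
\delta_{jn}=2\re\lambda_{jn}-|\sigma_{jn}|^2
=\sum_k(1-\eta_k)|l_{k,j}-l_{k,n}|^2 .
\]
We use the following assumptions.
\begin{itemize}
\item[\textbf{A0}:] The signals $s_1,\dots,s_N$ are pairwise distinct.
\item[\textbf{A1}:] $\delta_{jn}>0$ for all $j\ne n$.
\end{itemize}
Under \textbf{A0} the common eigenspaces are one-dimensional, as in the
three-qubit example of~\cite{LA}. If moreover all $\eta_k<1$, then \textbf{A1}
holds.

In coordinates, \eqref{eq:sme} reads
\begin{equation}\label{eq:coord}
d\rho_{jn}=\big(-\iu u[H_1,\rho]_{jn}-\lambda_{jn}\rho_{jn}\big)dt
+\rho_{jn}(a_j+\bar a_n-s)\cdot dW .
\end{equation}
For $j\sim n$, let $c_{jn}=\iu\rho_{jn}/h_{jn}$. Then $c_{nj}=-\bar c_{jn}$ and
\begin{equation}\label{eq:pop}
dp_j=2u\sum_{n\sim j}|h_{jn}|^2\,\re c_{jn}\,dt+p_j(s_j-s)\cdot dW .
\end{equation}

\subsection{Preliminary notions: realizable rate matrices}

A control of mean power $\eps^2$ causes jumps on the time scale $\eps^{-2}$.
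We therefore measure rates per unit of control energy $\int u^2dt$.

\begin{definition}\label{def:real}
A rate matrix $Q$ is \emph{realizable} if there are controls $u^\eps$ with
$\|u^\eps\|_\infty\to0$ as $\eps\to0$ such that, for every initial state,
\begin{enumerate}
\item $\int_0^{\tau/\eps^2}(u^\eps)^2dt\to\tau$ in $L^1$, for every $\tau>0$;
\item the finite-dimensional distributions of $(\rho(\tau/\eps^2))_{\tau>0}$
converge to those of $(P_{X(\tau)})_{\tau>0}$, where $X$ is the Markov chain
with rate matrix $Q$ and initial law $p(0)$.
\end{enumerate}
\end{definition}

For comparison, under \textbf{A0} the constant control $u=\eps$ leads to the
chain with the symmetric rates
\begin{equation}\label{eq:golden}
q^0_{nj}=2|h_{jn}|^2\,\re\frac1{\lambda_{jn}},\qquad j\ne n .
\end{equation}
See~\cite{BBT}, and \cite[Theorem~2.5]{BBCCNP} for convergence in the
Meyer--Zheng topology. We denote this rate matrix by $Q^0$. Our proofs do not
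use these convergence results.

\subsection{The Pick matrix of a level}

Assume \textbf{A0}. For points $z=(\lambda,\sigma)$ and $z'=(\lambda',\sigma')$
of $\mathbb C\times\mathbb C^m$, set
\[
\kappa(z,z')=\lambda+\bar\lambda'-\sigma\cdot\bar\sigma',\qquad\text{so that}
\quad2\re\kappa(z,z')=\kappa(z,z)+\kappa(z',z')+|\sigma-\sigma'|^2 .
\]
The set $\{z:\kappa(z,z)>0\}$ is the Siegel half-space. To the transition from
$n$ to $j$ we attach the point $z_{jn}=(\lambda_{jn},\sigma_{jn})$. Since
$\kappa(z_{jn},z_{jn})=\delta_{jn}$, this point is interior under \textbf{A1},
and lies on the boundary when all $\eta_k=1$. Let
\[
Z_n=\{z_{jn},\bar z_{jn}:j\sim n\}.
\]
As $2\re\sigma_{jn}=s_j-s_n$, different neighbours contribute different points,
and $\sigma\ne0$ at every point of $Z_n$.

Let $Z\subseteq Z_n$ be closed under conjugation. A column vector $w\in\mathbb
C^Z$ is \emph{symmetric} if $w_{\bar z}=\bar w_z$. Under \textbf{A1}, define
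\begin{equation}\label{eq:pick}
\mathsf K(w)=\Big[\frac{w_z+\bar w_{z'}}{\kappa(z,z')}\Big]_{z,z'\in Z},\qquad
\mathcal W(Z)=\{w\text{ symmetric}:\ \mathsf K(w)\succeq ww^*\}.
\end{equation}
The inequality in~\eqref{eq:pick} is equivalent to $\mathsf G(1,w)\succeq0$,
where
\[
\mathsf G(t,w)=\begin{pmatrix}t&w^*\\ w&\mathsf K(w)\end{pmatrix}
\]
is real-linear in $(t,w)$. Finally, $\mathcal Q$ is the set of rate matrices
for which there are $w^n\in\mathcal W(Z_n)$, $n\in[N]$, such that
\begin{equation}\label{eq:rates}
q_{nj}=2|h_{jn}|^2\,\re w^n_{z_{jn}}\ \text{ if }j\sim n,\qquad
q_{nj}=0\ \text{ for all other }j\ne n .
\end{equation}

\begin{lemma}\label{lem:kernel}
For $t\ge0$, the matrix $[e^{-t\kappa}]=[e^{-t\kappa(z,z')}]_{z,z'\in Z}$ is
positive semidefinite. Under \emph{\textbf{A1}}, $[1/\kappa]\succ0$, the set
$\mathcal W(Z)$ is compact and convex, and the points with $\mathsf
G(1,w)\succ0$ form a dense subset of it. Moreover, $\mathcal Q$ is compact and
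contains $0$ and $Q^0$.
\end{lemma}

\begin{proof}
For $y\in\mathbb C^Z$, a sum over multi-indices $\nu$ gives
\[
y^*[e^{-t\kappa}]y=\sum_\nu\frac{t^{|\nu|}}{\nu!}
\Big|\sum_{z=(\lambda,\sigma)}\bar y_ze^{-t\lambda}\sigma^\nu\Big|^2\ge0 .
\]
If this vanishes for all $t$, then $y=0$, because distinct exponentials are
linearly independent and polynomials separate points. Under \textbf{A1},
$\re\kappa>0$, and integration over $t>0$ gives $[1/\kappa]\succ0$.

The set $\mathcal W(Z)$ is closed and convex because $\mathsf G$ is linear. It
is bounded because the diagonal of~\eqref{eq:pick} gives $|w_z|\le2/\kappa(z,z)$.
A vector $w^\circ$ whose entries all equal a small positive constant satisfies
$\mathsf G(1,w^\circ)\succ0$. Convex combinations with $w^\circ$ give the
density. For $w_z=1/\lambda$, we have $\mathsf K(w)-ww^*=
[\sigma\cdot\bar\sigma'/(\lambda\bar\lambda')]\circ[1/\kappa]\succeq0$, so
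$Q^0\in\mathcal Q$.
\end{proof}

\section{Jump rates realizable by feedback}\label{sec:main}

The following theorem is the main result.

\begin{theorem}\label{thm:main}
Assume \emph{\textbf{A0}}.
\begin{enumerate}
\item[(i)] If \emph{\textbf{A1}} holds, a rate matrix is realizable if and only
if it belongs to $\mathcal Q$.
\item[(ii)] If all $\eta_k=1$, every rate matrix whose off-diagonal entries
vanish outside the graph of $H_1$ is realizable.
\end{enumerate}
\end{theorem}

The proof rests on the linear system
\begin{equation}\label{eq:linear}
d\xi_z=(v-\lambda\xi_z)\,dt+\xi_z\,\sigma\cdot dB,\qquad\xi_z(0)=0,\qquad
z=(\lambda,\sigma)\in Z_n,
\end{equation}
where $B$ is a Wiener process and the real input $v$ is common to all
components. It has three steps.
\begin{enumerate}
\item (Reduction) Near level $n$, the coherences $c_{jn}$
follow~\eqref{eq:linear}. Positivity of their Gram matrix gives the Pick
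inequality.
\item (Interpolation) Every solution of the Pick inequality is a limit of
correlations $\E\int v\xi\,dt$ of inputs of unit mean energy.
\item (Realization) Small multiples of these inputs, separated by periods in
which the level is read from the record, generate the desired chain.
\end{enumerate}

\begin{remark}
The map $z\mapsto(\lambda-1,\sqrt2\sigma)/(\lambda+1)$ sends the Siegel
half-space to the unit ball, and turns $1/\kappa$ into a rescaled Drury--Arveson
kernel. Thus $\mathsf K(w)\succeq0$ is the Pick condition for interpolating the
values $(w_z-1)/(w_z+1)$ by a contractive multiplier of that space~\cite{AM}. The
term $ww^*$ in~\eqref{eq:pick} accounts for the normalization of the power. No
interpolation theorem is used below.
\end{remark}

\subsection{Necessity of the Pick condition}

For a control $u$ and a horizon $T$, define
\[
\En_n=\E\int_0^Tu^2p_n\,dt,\qquad\bEn=(\En_1,\dots,\En_N),\qquad
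\En=\sum_n\En_n=\E\int_0^Tu^2dt .
\]
The next statement does not assume that a limiting process exists.

\begin{theorem}\label{thm:balance}
Assume \emph{\textbf{A0}} and \emph{\textbf{A1}}. There are $C,\beta>0$ with the
following property. For every $\eps\in(0,1]$, every control with $|u|\le\eps$,
every initial state and every $T$, there is $Q\in\mathcal Q$ such that
\[
\big|\E p(T)-p(0)-\bEn Q\big|\le C\eps^\beta(1+\En).
\]
\end{theorem}

We measure the coherences and the spread of the populations by
\[
\Phi=\sum_{j\ne n}\frac{|\rho_{jn}|^2}{p_j+p_n},\qquad
V=\sum_np_n(1-p_n),\qquad R=V\sqrt\Phi+|u|V+|u|\sqrt\Phi,
\]
with $0/0=0$. Note that $|\rho_{jn}|\le(p_j+p_n)/2$ and $|\rho_{jn}|\le\sqrt\Phi$
for $j\ne n$. The following lemma is proved in Appendix~\ref{app:estimates}.

\begin{lemma}\label{lem:apriori}
Assume \emph{\textbf{A0}} and \emph{\textbf{A1}}. There are $C>0$ and
$\beta\in(0,1/3]$ such that, whenever $|u|\le\eps\le1$,
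\begin{equation}\label{eq:phiint}
\E\int_0^T\Phi\,dt\le C\big(\Phi(0)+\En\big).
\end{equation}
If moreover $T\ge t_0:=1/\eps$, then $\E\Phi(t_0)\le C\eps^2$ and
\[
\E\int_{t_0}^TR^2dt\le C\eps^{2\beta}(1+\En),\qquad
\E\int_{t_0}^T|u|V\,dt\le C\eps^\beta(1+\En).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
Put $\theta=\eps^\beta(1+\En)$. By \eqref{eq:pop}, \eqref{eq:phiint} and the
Cauchy--Schwarz inequality, $\E p$ changes on $[0,t_0\wedge T]$ by at most
$C\eps\sqrt{t_0}\,(1+\En)^{1/2}=O(\theta)$. If $T\le t_0$, we take $Q=0$. Suppose
from now on that $T>t_0$.

\emph{Reduction to the linear system.} Fix $n$. For $j\sim n$, we have
$[H_1,\rho]_{jn}=h_{jn}(p_n-p_j)+O(\sqrt\Phi)$. Hence
\begin{align*}
dc_{jn}&=\big(u(p_n-p_j)-\lambda_{jn}c_{jn}+O(|u|\sqrt\Phi)\big)dt
+c_{jn}(\sigma_{jn}+s_n-s)\cdot dW,\\
dp_n&=O(|u|\sqrt\Phi)\,dt+p_n(s_n-s)\cdot dW .
\end{align*}
If $z=z_{jn}$ is not real, put $x_z=p_nc_{jn}$ and $x_{\bar z}=\bar x_z$. If it
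is real, put $x_z=p_n\re c_{jn}$. Since $p_n|s_n-s|=O(V)$ and
$p_n(p_n-p_j)=p_n+O(V)$, the product rule gives, for every
$z=(\lambda,\sigma)\in Z_n$,
\begin{equation}\label{eq:approx}
dx_z=\big(up_n-\lambda x_z+O(R)\big)dt+\big(x_z\sigma+O(R)\big)\cdot dW,
\qquad x_z=O(\sqrt\Phi).
\end{equation}

\emph{The Gram matrix.} Let
\[
y^n=\E\int_{t_0}^Tup_nx\,dt,\qquad S=\E\int_{t_0}^Txx^*dt .
\]
The vector $y^n$ is symmetric. By~\eqref{eq:approx}, the drift of
$x_z\bar x_{z'}$ is
\[
up_n(x_z+\bar x_{z'})-\kappa(z,z')x_z\bar x_{z'}+O(R\sqrt\Phi+R^2).
\]
We integrate, divide by $\kappa(z,z')$, and bound the remainder and the term at
$t_0$ by Lemma~\ref{lem:apriori}. This gives
\begin{equation}\label{eq:gram}
\mathsf K(y^n)=S+[1/\kappa]\circ\E\big[x(T)x(T)^*\big]+O(\theta).
\end{equation}
The middle term is positive semidefinite by Lemma~\ref{lem:kernel}. The Gram
matrix of $(up_n,x)$ in $L^2(\Omega\times[t_0,T])$ has blocks $y^n$ and $S$, and
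its upper left entry is at most $\En_n$. Therefore $\mathsf
G(\En_n,y^n)\succeq-C\theta\,\mathbf I$. Fix $w^\circ\in\mathcal W(Z_n)$ with
$\mathsf G(1,w^\circ)\succ0$. For a large constant $C'$, linearity gives
$\mathsf G(\En_n+C'\theta,\,y^n+C'\theta w^\circ)\succeq0$. It follows that
\[
w^n:=\frac{y^n+C'\theta w^\circ}{\En_n+C'\theta}\in\mathcal W(Z_n),\qquad
y^n=\En_nw^n+O(\theta),
\]
where the last relation uses the boundedness of $\mathcal W(Z_n)$.

\emph{The populations.} For $j\sim n$, we have $1-p_n^2-p_j^2=V+\sum_{i\ne
j,n}p_i^2$, and $p_i|\rho_{jn}|\le p_i(1-p_i)\le V$ for $i\ne j,n$. Thus
\[
\re c_{jn}=p_n^2\,\re c_{jn}-p_j^2\,\re c_{nj}+O(V).
\]
Substituting in~\eqref{eq:pop} and using Lemma~\ref{lem:apriori}, we obtain
\begin{equation}\label{eq:flux}
\E p_j(T)-p_j(0)=2\sum_{n\sim j}|h_{jn}|^2
\big(\re y^n_{z_{jn}}-\re y^j_{z_{nj}}\big)+O(\theta).
\end{equation}
The right-hand side is $(\bEn Q)_j+O(\theta)$, with $Q$ given
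by~\eqref{eq:rates}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}(i)]
Let $u^\eps$ realize $Q$. Take $\rho(0)=P_n$ and $T=\tau/\eps^2$, so that
$\Phi(0)=0$ and $\En\to\tau$. By~\eqref{eq:phiint}, the drift part of $p_n$ has
expected total variation at most $C\En$. Let $\Delta=\sup_{t\le T}(1-p_n(t))$.
Optional stopping gives $\Prob(\Delta\ge r)\le C\En/r$ for $r>0$, and hence
$\E\Delta\le C\sqrt\En$. Consequently, as $\eps\to0$,
\[
\sum_{i\ne n}\En_i\le\tau\,\E\Delta+\E\Big|\int_0^T(u^\eps)^2dt-\tau\Big|
\le C\tau^{3/2}+o(1).
\]
Apply Theorem~\ref{thm:balance} with the bound $\|u^\eps\|_\infty$ and pass to a
subsequence. We find $Q_\tau\in\mathcal Q$ with $e_ne^{\tau Q}-e_n=\tau
e_nQ_\tau+O(\tau^{3/2})$. Dividing by $\tau$ and letting $\tau\to0$ shows that
the $n$-th row of $Q$ has the form~\eqref{eq:rates} with $w^n\in\mathcal
W(Z_n)$. This holds for each $n$, so $Q\in\mathcal Q$.
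\end{proof}

\subsection{Sufficiency of the Pick condition}

\subsubsection{Interpolation by inputs of the linear system}

A \emph{pulse} is a bounded, real, progressively measurable functional $v(t,B)$
on a finite interval $[0,T]$, with $\E\int_0^Tv^2dt=1$. Its \emph{response} is
the symmetric vector $\E\int_0^Tv\xi\,dt$, where $\xi$ solves~\eqref{eq:linear}.

\begin{proposition}\label{prop:pulse}
Assume \emph{\textbf{A0}}, and let $Z\subseteq Z_n$ be closed under conjugation.
\begin{enumerate}
\item[(i)] Under \emph{\textbf{A1}}, the closure in $\mathbb C^Z$ of the set of
responses is $\mathcal W(Z)$. In particular, every element of $\mathcal W(Z)$
extends to an element of $\mathcal W(Z_n)$.
\item[(ii)] If all $\eta_k=1$, this closure contains every symmetric $w$ with
$\re w_z\ge0$ for all $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under \textbf{A1}, identity~\eqref{eq:gram} holds for~\eqref{eq:linear} on
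$[0,T]$ without remainder, so all responses lie in $\mathcal W(Z)$. Once they are
known to be dense, the extension property follows by evaluating the same pulses
on $Z_n$ and using compactness.

It remains to approximate a given $w$. We may assume that $\mathsf K(w)\succ
ww^*$ in case (i), and that $\re w_z>0$ for all $z$ in case (ii). On a finite
interval, $v\mapsto\xi$ is a bounded linear map for the norm of
$L^2(\Omega\times[0,T])$. By truncation and normalization, it is enough to find
square-integrable inputs for which $\E\int v\xi\,dt\big/\E\int v^2dt$ approaches
$w$. We build them in three phases.

\emph{First phase.} Take $v=A$, a large constant, on $[0,1]$. With
$\mu_z=\lambda+\sigma\cdot\sigma/2$ and the Wiener process $B'(t)=B(1)-B(1-t)$,
\[
\xi_z(1)=A\int_0^1\exp\big(-\mu_zt+\sigma\cdot B'(t)\big)dt .
\]
We claim that $S_1=\E[\xi(1)\xi(1)^*]$ is positive definite. Suppose that
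$\sum_z\alpha_z\xi_z(1)=0$ almost surely. Wiener measure has full support, so the
same relation holds when $B'$ is replaced by any continuous path starting at $0$.
By dominated convergence, it also holds for the paths $y\mathbf 1_{(0,r]}$, with
$y\in\mathbb R^m$ and $0<r<1$. Differentiating in $r$ gives
\[
\sum_z\alpha_ze^{-\mu_zr}\big(e^{\sigma\cdot y}-1\big)=0 .
\]
The exponents $(-\mu_z,\sigma)$ are distinct and have $\sigma\ne0$. Hence
$\alpha=0$, which proves the claim. As $S_1$ is proportional to $A^2$, its least
eigenvalue can be made as large as needed.

\emph{Second phase.} For $t\ge1$, let $S(t)$ solve
\[
\dot S_{zz'}=w_z+\bar w_{z'}-\kappa(z,z')S_{zz'},\qquad S(1)=S_1 .
\]
In case (i), choose $A$ so that $S_1\succeq\mathsf K(w)$. Then
\[
S(1+t)=\mathsf K(w)+[e^{-t\kappa}]\circ\big(S_1-\mathsf K(w)\big)
\succeq\mathsf K(w),\qquad S(t)\to\mathsf K(w).
\]
In case (ii), $\kappa(z,z)=0$ and $\re\kappa(z,z')=|\sigma-\sigma'|^2/2$.
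Moreover $\kappa(z,z')\ne0$ for $z\ne z'$, since it equals $\lambda-\lambda'$
when $\sigma=\sigma'$. Thus
\[
S(1+t)=[e^{-t\kappa}]\circ S_1+2t\,\mathrm{diag}(\re w_z)+S'(t),
\]
where $S'(t)$ is bounded independently of $t$ and $A$. The matrix
$[e^{-t\kappa}]$ has unit diagonal, so the least eigenvalue of the first term is
at least that of $S_1$. For large $A$ we get $S(1+t)\succeq\mathbf
I+2t\,\mathrm{diag}(\re w_z)$. In both cases, therefore,
\[
S(t)\succ0\quad\text{for }t\ge1,\qquad
\varpi:=\lim_{t\to\infty}w^*S(t)^{-1}w\in[0,1).
\]
On $[1,T]$, apply the linear feedback
\begin{equation}\label{eq:feedback}
v=K(t)\xi,\qquad K(t)=w^*S(t)^{-1}.
\end{equation}
Since $w$ is symmetric and $S_{\bar z\bar z'}=\overline{S_{zz'}}$, the form
$K(t)$ is real on symmetric vectors. Hence $\xi$ remains symmetric and $v$ is
real. With $\mathbf 1$ the column of ones, the matrix $\Sigma=\E[\xi\xi^*]$
solves the linear equation
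\[
\dot\Sigma=\mathbf 1K\Sigma+\Sigma K^*\mathbf 1^*-[\kappa]\circ\Sigma .
\]
So does $S$, because $KS=w^*$. Thus $\Sigma=S$, and for $1<t\le T$,
\[
\E[v\xi]=SK^*=w,\qquad\E[v^2]=w^*S^{-1}w .
\]
As $T\to\infty$, the first two phases have correlation $Tw+o(T)$ and mean energy
$\varpi T+o(T)$.

\emph{Third phase.} On $[T,2T]$, take $v=\sqrt{2(1-\varpi)}\cos(\nu t)$. As
$\nu\to\infty$, its energy tends to $(1-\varpi)T$. Its correlation
$\int_T^{2T}v\,\E\xi\,dt$ tends to zero by integration by parts, since $\E\xi$
and its derivative are bounded uniformly in $\nu$. Letting $\nu\to\infty$ and
then $T\to\infty$, the ratio of total correlation to total mean energy tends
to $w$.
\end{proof}

\subsubsection{Realization on the quantum system}

Choose a pulse $v_n$ for each level, and extend these pulses by zero to a common
length $T_0$. Let $Q'$ be the rate matrix obtained by inserting their responses
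in~\eqref{eq:rates}. Given an amplitude $\zeta\in(0,1]$ and durations $D_r>0$,
the controller works in cycles $r=1,2,\dots$ as follows.
\begin{enumerate}
\item It sets $u=0$ for a time $D_r$, ending at time $t_r$. It then selects the
level $\hat n_r$ whose signal is nearest to $(Y(t_r)-Y(t_r-D_r))/D_r$.
\item With $n=\hat n_r$ and $B(t)=Y(t_r+t)-Y(t_r)-s_nt$, it applies
$u(t_r+t)=\zeta v_n(t,B)$ for $0\le t\le T_0$.
\end{enumerate}
Let $U_r$ be the energy of the $r$-th pulse. Whenever this controller is used,
constants may also depend on the chosen pulses. The next lemma is proved in
Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:cycle}
Assume \emph{\textbf{A0}}. There are a stochastic matrix $\Pi=\mathbf
I+\zeta^2Q'+O(\zeta^3)$ and numbers $g_n=1+O(\zeta)$ such that, for every initial
state, each of
\[
\E\|\rho(t_r)-P_{\hat n_r}\|,\qquad
\E\big|\E[p(t_{r+1})|\mathcal F_{t_r}]-p(t_r)\Pi\big|,\qquad
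\E\big|\zeta^{-2}\E[U_r|\mathcal F_{t_r}]-g_{\hat n_r}\big|
\]
is at most $Ce^{-cD_r}$. If the pulse of a level $n$ is replaced by zero, the
same bounds hold with the $n$-th row of $\Pi$ replaced by $e_n$ and with $g_n=0$.
\end{lemma}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Take $D_r=D=(\log\eps)^2$ and $\zeta^2=\eps^2(D+T_0)$. Then $\|u\|_\infty\to0$,
an interval of length $\tau/\eps^2$ contains $\tau/\zeta^2+O(1)$ cycles, and
$\zeta^{-2}e^{-cD}\to0$.

The variables $U_r-\E[U_r|\mathcal F_{t_r}]$ are martingale differences bounded
by $C\zeta^2$. Their sum over the cycles up to $\tau/\eps^2$ therefore tends to
zero in $L^2$. With Lemma~\ref{lem:cycle}, this gives
\begin{equation}\label{eq:lim1}
\E\Big|\int_0^{\tau/\eps^2}u^2dt-\tau\Big|\to0 .
\end{equation}
Next, iterate the second bound of the lemma. The errors add up, since $\Pi$ is a
contraction for the $\ell^1$ norm on row vectors. An incomplete cycle changes the
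conditional mean of $p$ by $O(\zeta)$. Hence, for $0\le\tau\le\tau'$,
\begin{equation}\label{eq:lim2}
\E\Big|\E\big[p(\tau'/\eps^2)\big|\mathcal F_{\tau/\eps^2}\big]
-p(\tau/\eps^2)\,e^{(\tau'-\tau)Q'}\Big|\to0 .
\end{equation}
The function $V$ is concave in $p$, so its drift is at most $C|u|$. The first
bound of the lemma then gives, for $\tau>0$ and small $\eps$,
\begin{equation}\label{eq:lim3}
\E V(\tau/\eps^2)\le C(e^{-cD}+\zeta)\to0 .
\end{equation}
All three limits are uniform in the initial state and locally uniform in the
times.

Now let $Q\in\mathcal Q$ in case (i), or let $Q$ be supported on the graph in
case (ii). By Proposition~\ref{prop:pulse}, the pulses can be chosen with $Q'$
arbitrarily close to $Q$. By changing the pulses sufficiently slowly as
$\eps\to0$, we obtain controls with $\|u^\eps\|_\infty\to0$ for which
\eqref{eq:lim1}--\eqref{eq:lim3} hold with $Q$ in place of $Q'$. By
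\eqref{eq:lim3}, the distance from $\rho(\tau/\eps^2)$ to $\{P_1,\dots,P_N\}$
tends to zero in probability. By~\eqref{eq:lim2} and successive conditioning,
\[
\E\prod_ip_{n_i}(\tau_i/\eps^2)\to
\Prob\big(X(\tau_i)=n_i\text{ for all }i\big).
\]
These two facts give convergence of the finite-dimensional distributions.
\end{proof}

\subsection{Applications of Theorem~\ref{thm:main}: branching ratios and
stabilization}

The complex hyperbolic distance $d$ on the Siegel half-space is given by
\[
\cosh\frac{d(z,z')}2=\frac{|\kappa(z,z')|}{\sqrt{\kappa(z,z)\kappa(z',z')}} .
\]
It limits the ability of a feedback to favour one transition over another.

\begin{corollary}\label{cor:harnack}
Assume \emph{\textbf{A0}} and \emph{\textbf{A1}}, and let $i,j$ be distinct
neighbours of $n$. Every realizable rate matrix satisfies
\[
\frac{q_{ni}}{|h_{in}|^2}\le e^{d(z_{in},z_{jn})}\,\frac{q_{nj}}{|h_{jn}|^2}.
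\]
If $z_{in}$ and $z_{jn}$ are real, as happens when $H_0=0$ and the $L_k$ are
Hermitian, the constant is optimal, whatever the other neighbours of $n$.
\end{corollary}

\begin{proof}
Write $z=z_{in}$, $z'=z_{jn}$, $r=\re w^n_z$ and $r'=\re w^n_{z'}$. The
corresponding $2\times2$ minor of $\mathsf K(w^n)\succeq0$ gives
$r+r'\le2\sqrt{rr'}\cosh(d(z,z')/2)$, which implies the bound. Suppose that $z$
and $z'$ are real. If $r,r'>0$ and $|\log(r/r')|<d(z,z')$, the vector $w=(r,r')$
has $\mathsf K(w)\succ0$. A small positive multiple of it lies in $\mathcal
W(\{z,z'\})$, and extends to $\mathcal W(Z_n)$ by Proposition~\ref{prop:pulse}.
\end{proof}

In the example of the introduction, $\cosh(d/2)=(1+\eta)/(1-\eta)$, so $e^d$
equals~\eqref{eq:intro}.

We turn to the stabilization of a target level $\bar n$. For a given initial
state, let $J_\eps$ be the infimum of $\E\int_0^\infty u^2dt$ over the controls
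with $|u|\le\eps$ for which $\rho(t)\to P_{\bar n}$ almost surely. Define
\begin{equation}\label{eq:sdp}
J=\min\Big\{\sum_n\En_n:\ \bEn\in[0,\infty)^N,\ Q\in\mathcal Q,\
\bEn Q=e_{\bar n}-p(0)\Big\}.
\end{equation}
In the variables $\En_n$ and $y^n=\En_nw^n$, the constraints are linear
equations together with $\mathsf G(\En_n,y^n)\succeq0$. Thus \eqref{eq:sdp} is a
semidefinite program.

\begin{theorem}\label{thm:cost}
Assume \emph{\textbf{A0}} and \emph{\textbf{A1}}, and suppose that the graph of
$H_1$ is connected. Then $J<\infty$ and $\lim_{\eps\to0}J_\eps=J$. For every
$\eps>0$, there is a control with $|u|\le\eps$ and mean energy at most $J+\eps$
under which, almost surely, $u$ eventually vanishes and $\rho(t)\to P_{\bar n}$
exponentially.
\end{theorem}

\begin{proof}
The matrix $Q^0$ is symmetric and irreducible. Hence $\bEn Q^0=e_{\bar n}-p(0)$
has a solution, and adding a constant vector makes all its entries positive. So
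$J<\infty$, and the minimum exists by compactness.

\emph{Upper bound.} Take a convex combination of this feasible point and a
minimizer, in the variables $(\En_n,y^n)$. This gives a feasible pair $(\bEn,Q)$
with $Q$ irreducible and with cost arbitrarily close to $J$. Let $f$ be the
column of mean hitting times of $\bar n$ for $Q$. Then $f_{\bar n}=0$ and
$Qf\ge-1$ entrywise, so
\[
p(0)f=-\bEn Qf\le\sum_n\En_n .
\]
Mean hitting times are continuous at an irreducible rate matrix. We can
therefore choose pulses whose matrix $Q'$ has hitting times $f'$ with $p(0)f'\le
J+\eps/2$.

Run the cyclic controller with $D_r=D+r$, and replace the pulse of level $\bar
n$ by zero. Put $b_r=\E[1-p_{\bar n}(t_r)]$. Since $(Q'f')_n=-1$ for $n\ne\bar
n$, Lemma~\ref{lem:cycle} gives
\begin{align*}
\E p(t_{r+1})f'&\le\E p(t_r)f'-\zeta^2(1-C\zeta)\,b_r+Ce^{-c(D+r)},\\
\E U_r&\le\zeta^2(1+C\zeta)\,b_r+Ce^{-c(D+r)}.
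\end{align*}
Sum over $r$ and use $\E p(t_1)=p(0)$. For small $\zeta$ and large $D$, we get
$|u|\le\eps$, $\sum_rb_r<\infty$ and $\sum_r\E U_r\le J+\eps$. Moreover,
$\Prob(\hat n_r\ne\bar n)\le b_r+Ce^{-c(D+r)}$ is summable. Almost surely, there
are thus only finitely many nonzero pulses, and $p_{\bar n}(t_r)\to1$.

While $u=0$, the drift of $\sqrt{p_ip_j}$ is
$-\frac18|s_i-s_j|^2\sqrt{p_ip_j}$; this is the usual state reduction estimate
\cite{LA,LD}. For each $r$, the process $e^{ct}\sum_{i\ne j}\sqrt{p_ip_j}$,
started at $t_r$ and stopped at the first $t_{r'}\ge t_r$ with $\hat
n_{r'}\ne\bar n$, is therefore a nonnegative supermartingale. It is almost surely
bounded. Hence $\rho(t)$ converges exponentially to a level, which must be
$\bar n$. Since the excess cost in this construction can be made arbitrarily
small, we also obtain $J_\eps\le J$.

\emph{Lower bound.} Take stabilizing controls with $|u|\le\eps$ and mean energy
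at most $J_\eps+\eps$, and horizons $T$ with $|\E p(T)-e_{\bar n}|\le\eps$.
Theorem~\ref{thm:balance} provides bounded pairs $(\bEn,Q)$ whose limit points,
as $\eps\to0$, are feasible in~\eqref{eq:sdp}. Thus $\liminf J_\eps\ge J$.
\end{proof}

\section{Jump rates produced by the simplified filter}\label{sec:simplified}

We now compare $\mathcal Q$ with what is obtained by lowering the gain of a
fixed feedback law on the simplified filter of~\cite{LA}. In our notation, that
controller is
\begin{equation}\label{eq:simplified}
d\hat q_n=u\sum_j\Gamma_{nj}\hat q_j\,dt
+\hat q_n(\hat s_n-\hat s)\cdot(dY-\hat s\,dt),\qquad
\hat s=\sum_n\hat q_n\hat s_n,\qquad u=\eps\phi(\hat q).
\end{equation}
The model signals $\hat s_n\in\mathbb R^m$ are pairwise distinct, but need not be
close to the $s_n$. The function $\phi$ is $\mathcal C^1$ on the closed simplex,
with values in $[0,1]$. As in~\cite{LD}, $\Gamma$ has nonnegative off-diagonal
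entries and zero column sums, which keeps $\hat q$ in the simplex. None of these
data depends on $\eps$.

\begin{theorem}\label{thm:simplified}
Assume \emph{\textbf{A0}} and \emph{\textbf{A1}}, and use the
controller~\eqref{eq:simplified}. For every fixed $\tau>0$ and all initial
conditions, with $T=\tau/\eps^2$,
\[
\E p(T)-p(0)-\bEn Q^0\to0\qquad\text{as }\eps\to0 .
\]
In particular, if the graph of $H_1$ is connected and $f^0$ is the column of mean
hitting times of $\bar n$ for $Q^0$, then $\En\ge p(0)f^0-\E p(T)f^0-o(1)$.
\end{theorem}

On this time scale, $\phi$, $\Gamma$ and the model parameters thus enter the
balance only through the energy spent at each level.

\begin{proof}
Let $\hat V=\sum_{i\ne j}\hat q_i\hat q_j$. We first show that
\begin{equation}\label{eq:hatV}
\eps^2\,\E\int_0^T\hat V\,dt\to0 .
\end{equation}
When $u=0$, the law of $Y$ is a mixture of the laws of Wiener processes with
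drifts $s_n$ (Appendix~\ref{app:tools}). Under each of them, either $\hat
q_i\hat q_j$ vanishes identically, or $\log(\hat q_i/\hat q_j)$ at time $t$ is
Gaussian with variance $|\hat s_i-\hat s_j|^2t$. As $\hat q_i\hat
q_j\le\exp(-|\log(\hat q_i/\hat q_j)|)$, it follows that $\E\hat V(t)\le C/\sqrt
t$, uniformly in the initial conditions. The equation for $(\rho,\hat q)$, driven
by $W$, has Lipschitz coefficients on a compact state space, and $\eps$ enters
only through a drift of size $O(\eps)$. Gronwall's lemma and the Markov property
give, for every $A>0$,
\[
\E\hat V(t)\le C/\sqrt A+C_A\eps\qquad\text{for all }t\ge A .
\]
This proves~\eqref{eq:hatV}.

Let $\tilde\phi$ be smooth with $|\tilde\phi-\phi|\le\vartheta$, and put $\tilde
u=\eps\tilde\phi(\hat q)$. With constants depending on $\tilde\phi$ and on the
filter,
\[
d\tilde u=\eps\,O(\eps+\hat V)\,dt+\eps\,O(\hat V)\cdot dW .
\]
Fix $n$ and $z=(\lambda,\sigma)\in Z_n$. Applying the product rule to $\tilde
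ux_z$ and using~\eqref{eq:approx}, we get
\[
\Big|\E\int_{t_0}^T\tilde u\,(up_n-\lambda x_z)\,dt\Big|
\le C\eps+C\eps\,\E\int_{t_0}^T\big(R+(\eps+\hat V)\sqrt\Phi\big)dt .
\]
Since $\En\le\eps^2T=\tau$, the right-hand side tends to zero by the
Cauchy--Schwarz inequality, Lemma~\ref{lem:apriori} and~\eqref{eq:hatV}.
Replacing $\tilde u$ by $u$ changes the left-hand side by at most
$C\vartheta(1+\tau)$, with $C$ independent of $\tilde\phi$. As $\vartheta$ is
arbitrary, $\lambda\,\E\int_{t_0}^Tux_z\,dt=\En_n+o(1)$. Finally,
$(1-p_n)x_z=O(R)$, so $y^n_z=\En_n/\lambda+o(1)$. The first assertion follows
from~\eqref{eq:flux} and~\eqref{eq:golden}, and the second from $Q^0f^0\ge-1$.
\end{proof}

\section{Example: an efficiency threshold}\label{sec:tree}

Let the levels be the vertices of the rooted tree of depth $M$ in which every
vertex other than a leaf has $b\ge2$ children. Take $H_0=0$ and let $H_1$ be the
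adjacency matrix. To each edge we associate a channel of efficiency
$\eta\in(0,1)$, whose operator is the projection on the levels below that edge.
Assumptions \textbf{A0} and \textbf{A1} hold. The target is the root and the
initial state is a leaf. Denote by $J(M)$ the limiting optimal cost given by
Theorem~\ref{thm:cost}.

\begin{proposition}\label{prop:tree}
Fix $b$ and $\eta$, and let
\[
\eta_c=1-\frac2{\sqrt{2b^2+2}-b+1}.
\]
If $\eta>\eta_c$, then $J(M)$ lies between two positive multiples of $M$. If
$\eta<\eta_c$, then $J(M)$ grows at least exponentially in $M$.
\end{proposition}

\begin{proof}
At each level, the points $z_{jn}$ are real, with $\lambda=1/2$ and with mutually
orthogonal vectors $\sigma$ of length $\sqrt\eta$. Put $A=1/(1-\eta)$. Then
$\mathsf K(w)$ has diagonal entries $2Aw_j$ and off-diagonal entries $w_i+w_j$.
The rates are $2w_j\le4A$.

Consider a vertex that is neither the root nor a leaf. Let $w_\uparrow$ be the
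entry for its parent, and $w_\downarrow$ the sum of the entries for its children.
On the span of the indicator of the parent and the indicator of the set of
children, the quadratic form $\mathsf K(w)$ has the matrix
\begin{equation}\label{eq:tree}
\begin{pmatrix}2Aw_\uparrow&bw_\uparrow+w_\downarrow\\
bw_\uparrow+w_\downarrow&2(A+b-1)w_\downarrow\end{pmatrix}.
\end{equation}
Its positivity forces $w_\uparrow\le x_+w_\downarrow$, where $x_-<1/b<x_+$ are
the roots of $(bx+1)^2=4A(A+b-1)x$. The sign of $x_+-1$ is that of
$4A(A+b-1)-(b+1)^2$, which is the sign of $\eta-\eta_c$.

Take a feasible pair in~\eqref{eq:sdp}. Let $F_\ell^\uparrow$ and
$F_\ell^\downarrow$ be the sums of $\En_nq_{nj}$ over the upward and the downward
transitions out of depth $\ell$. The constraint gives
$F_\ell^\uparrow=1+F_{\ell-1}^\downarrow$ for $1\le\ell\le M$. We also have
$F_\ell^\downarrow\ge F_\ell^\uparrow/x_+$ for $1\le\ell<M$. Therefore
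\[
J(M)\ge\frac1{4A}\max\big\{M,\ x_+^{1-M}\big\},
\]
which proves both lower bounds.

If $\eta>\eta_c$, choose $x\in(1,x_+)$. Assign $tx$ to the parent and $t/b$ to
each child. Then \eqref{eq:tree} is positive definite. On the orthogonal
complement of the two indicators, $\mathsf K(w)$ acts as the scalar
$2(A-1)t/b>0$. Hence $\mathsf K(w)\succeq ww^*$ for a small $t>0$ independent of
$M$. Use the same value $tx$ at the leaves, and zero rates at the root. Until the
root is reached, the depth of the resulting chain has drift at most $-2t(x-1)$.
The mean occupation times before absorption are feasible in~\eqref{eq:sdp}, and
their sum is at most $M/(2t(x-1))$.
\end{proof}

For the binary tree, $\eta_c=(7-2\sqrt{10})/9\approx0.075$, and for $b=7$,
$\eta_c=1/2$. In contrast, $Q^0$ has rate $4$ on every edge, whatever $\eta$. Its
mean hitting time of the root is largest at the leaves, where it is at least
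$b^{M-1}/4$. By Theorem~\ref{thm:simplified}, if a
controller~\eqref{eq:simplified} achieves $\E p_{\bar n}(\tau/\eps^2)\ge1/2$ for
some fixed $\tau$, its mean energy is at least $b^{M-1}/8-o(1)$ as $\eps\to0$.

\section{Conclusion}\label{sec:conc}

For nondegenerate QND measurements with imperfect detectors, the jump rates that
one weak Hamiltonian feedback can realize are described exactly by one Pick
inequality per level. A fixed low-gain law on the simplified filter uses only the
rates of a constant control. On the trees of Section~\ref{sec:tree} with
$\eta>\eta_c$, this increases the required energy from linear to exponential in
the depth. We have not treated degenerate eigenspaces, controls of non-vanishing
amplitude, or the case where only some of the $\delta_{jn}$ vanish. It would also
be useful to know which rates can be guaranteed when the parameters are only
known to lie in a given range.

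\appendix

\section{The linear equation and the cyclic controller}\label{app:tools}

We recall the change of measure construction of quantum trajectories~\cite{BG},
with a shifted reference measure. Fix $n$, and let $\mathbb Q_n$ be the law under
which $B(t)=Y(t)-s_nt$ is a Wiener process. For a bounded progressively
measurable $u$, the linear equation
\begin{equation}\label{eq:zakai}
d\tilde\rho_{ij}=\big(-\iu u[H_1,\tilde\rho]_{ij}-\lambda_{ij}\tilde\rho_{ij}
\big)dt+\tilde\rho_{ij}(a_i+\bar a_j-s_n)\cdot dB,\qquad\tilde\rho(0)=\rho(0),
\end{equation}
has a unique solution. It is positive semidefinite, and its trace is a positive
martingale. The physical law $\Prob$ has density $\Tr\tilde\rho(t)$ with respect
to $\mathbb Q_n$ on $\mathcal F_t$. By It\^o's formula and Girsanov's theorem,
$\rho=\tilde\rho/\Tr\tilde\rho$ solves~\eqref{eq:coord}. Neither $\Prob$ nor
$\rho$ depends on the choice of $n$. For every bounded $\mathcal F_t$-measurable
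$F$,
\begin{equation}\label{eq:lin}
\E[F\rho(t)]=\E_{\mathbb Q_n}[F\tilde\rho(t)],
\end{equation}
which is linear in $\rho(0)$. If $u=0$, then $\tilde\rho_{nn}$ is constant, so
$\E[Fp_n(t)]=p_n(0)\E_{\mathbb Q_n}F$. In particular, the law of $Y$ is then
$\sum_np_n(0)\mathbb Q_n$.

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Condition on the past at time $t_r-D_r$, and apply the last identity with
$F=\mathbf 1_{\{\hat n_r\ne n\}}$. By \textbf{A0} and the Gaussian tail bound,
$\E_{\mathbb Q_n}F\le Ce^{-cD_r}$. Summing over $n$ gives $\E[1-p_{\hat
n_r}(t_r)]\le Ce^{-cD_r}$. The first bound follows from
$\|\rho-P_n\|^2\le2(1-p_n)$.

Now start from $P_n$ and apply $u=\zeta v_n(t,B)$. Define the $n$-th row of $\Pi$
as $\E p(T_0)$, and put $g_n=\E\int_0^{T_0}v_n^2dt$. When $\zeta=0$, the solution
of~\eqref{eq:zakai} is the constant $P_n$. Gronwall's lemma gives
$\tilde\rho=P_n+O(\zeta)$ in $L^2(\mathbb Q_n)$, uniformly on $[0,T_0]$. Hence
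$g_n=1+O(\zeta)$. Inserting this estimate in the commutator and applying
Gronwall's lemma again gives, in the same norm,
\[
\tilde\rho_{jn}=-\iu\zeta h_{jn}\xi_{z_{jn}}+O(\zeta^2)\qquad(j\sim n).
\]
Apart from these entries and their conjugates, all off-diagonal entries are
$O(\zeta^2)$. For $j\ne n$, we obtain
\[
\Pi_{nj}=\E_{\mathbb Q_n}\tilde\rho_{jj}(T_0)
=-\iu\zeta\,\E_{\mathbb Q_n}\int_0^{T_0}v_n[H_1,\tilde\rho]_{jj}\,dt
=\zeta^2q'_{nj}+O(\zeta^3).
\]

By~\eqref{eq:lin}, and because $p$ is a martingale while $u=0$, both
$\E[p(t_{r+1})|\mathcal F_{t_r}]$ and $\zeta^{-2}\E[U_r|\mathcal F_{t_r}]$ are,
on $\{\hat n_r=n\}$, linear functions of $\rho(t_r)$ with bounded norms. Their
values at $P_n$ are $e_n\Pi$ and $g_n$. The other two bounds therefore follow
from the first. The same argument applies to a zero pulse, for which these values
are $e_n$ and $0$.
\end{proof}

\section{Estimates on coherences and populations}\label{app:estimates}

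\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
\emph{Coherences.} Fix $j\ne n$. Put $\pi=p_j+p_n$ and
$\varphi=|\rho_{jn}|^2/\pi$. Where $\pi>0$, the diffusion coefficients of
$\rho_{jn}$ and $\pi$ are $\rho_{jn}b$ and $\pi g$, with
\[
b=a_j+\bar a_n-s,\qquad g=\frac{p_js_j+p_ns_n}\pi-s .
\]
By It\^o's formula, $\varphi$ has diffusion coefficient $\varphi\,(2\re b-g)$,
and the part of its drift that does not contain $u$ is
$\varphi\,(-2\re\lambda_{jn}+|b-g|^2)$. Since
\[
b-g=\frac{p_n}\pi\,\sigma_{jn}-\frac{p_j}\pi\,\bar\sigma_{jn},
\]
we have $|b-g|\le|\sigma_{jn}|$. This part of the drift is thus at most
$-\delta_{jn}\varphi$. Next, $|[H_1,\rho]_{jn}|\le C(\pi+\sqrt\Phi)$, and the
diagonal entries of $[H_1,\rho]$ are $O(\sqrt\Phi)$. As $|\rho_{jn}|\le\pi/2$, the
part of the drift containing $u$ is bounded in absolute value by
\[
C|u|\Big(\frac{|\rho_{jn}|}\pi(\pi+\sqrt\Phi)
+\frac{|\rho_{jn}|^2}{\pi^2}\sqrt\Phi\Big)\le C|u|\sqrt\Phi .
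\]
To include $\pi=0$, apply It\^o's formula to $|\rho_{jn}|^2/(\pi+\vartheta)$ and
let $\vartheta\downarrow0$. The coefficients are uniformly bounded, vanish where
$\pi=0$, and converge to those above where $\pi>0$.

By \textbf{A1}, $\Phi$ is therefore a bounded It\^o process with drift at most
$-c\Phi+C|u|\sqrt\Phi$ and with diffusion coefficient $O(\Phi)$. For
$0<\alpha\le1$, the same regularization shows that $\Phi^{1+\alpha}$ has drift at
most
\[
(1+\alpha)\big((-c+C\alpha)\Phi^{1+\alpha}+C|u|\Phi^{1/2+\alpha}\big).
\]
Fix $\alpha$ with $C\alpha<c$. With new constants, Young's inequality gives
\[
\frac d{dt}\E\Phi^r\le-c\,\E\Phi^r+C\,\E|u|^{2r},\qquad r\in\{1,1+\alpha\}.
\]
Integrating the case $r=1$ proves~\eqref{eq:phiint}. For both values of $r$, we
have $\E\Phi(t_0)^r\le C(e^{-c/\eps}+\eps^{2r})\le C\eps^{2r}$. Integrating the
case $r=1+\alpha$ from $t_0$ then gives
\begin{equation}\label{eq:higher}
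\E\int_{t_0}^T\Phi^{1+\alpha}dt\le C\eps^{2\alpha}(1+\En).
\end{equation}

\emph{Populations.} Apply It\^o's formula to $\sum_n(p_n+\vartheta)^{3/2}$ and
let $\vartheta\downarrow0$. By \eqref{eq:pop}, \eqref{eq:phiint} and Fatou's
lemma,
\[
\E\int_0^T\sum_np_n^{3/2}|s_n-s|^2dt
\le C\Big(1+\E\int_0^T|u|\sqrt\Phi\,dt\Big)\le C(1+\En).
\]
Let $s_{n_*}$ be a signal nearest to $s$. By \textbf{A0}, $|s_n-s|\ge c$ for all
$n\ne n_*$. Also $V\le2\sum_{n\ne n_*}p_n$. Hence
\begin{equation}\label{eq:V}
\E\int_0^TV^{3/2}dt\le C(1+\En).
\end{equation}

\emph{Remainders.} Since $V\le1$, H\"older's inequality together with
\eqref{eq:phiint}, \eqref{eq:higher} and~\eqref{eq:V} yields
\begin{align*}
\E\int_{t_0}^T\Phi V^2dt&\le C\eps^{2\alpha/(1+\alpha)}(1+\En),\qquad
\E\int_{t_0}^Tu^2(V^2+\Phi)\,dt\le C\eps^2(1+\En),\\
\E\int_{t_0}^T|u|V\,dt&\le\Big(\E\int_0^T|u|^3dt\Big)^{1/3}
\Big(\E\int_0^TV^{3/2}dt\Big)^{2/3}\le C\eps^{1/3}(1+\En).
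\end{align*}
The lemma follows with $\beta=\min\{1/3,\ \alpha/(1+\alpha)\}$.
\end{proof}

\end{document}
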